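# An elementary proof of a corrected selection guarantee for rapid screening with a stochastic constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Theorem 1 of Tsai and Yang (2017) states that, given normal outputs and an indifference-zone gap, their Algorithm $\mathcal A$ selects the best desirable visited solution with probability at least $1-\alpha$. We give a short, self-contained, discrete-time proof of this guarantee under two conditions. First, new solutions are generated without using the objective observations. Second, Rinott's constant is computed from the smallest sample size among all solutions declared feasible, rather than among the survivors. Counterexamples show that the statement is false if either condition is dropped. Under the first condition alone, we prove a weaker bound for the algorithm as printed.

**Keywords** Optimization via simulation · Ranking and selection · Stochastic constraint · Probability of correct selection · Likelihood ratio

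## 1 Introduction

When a system can be evaluated only by simulation, both the quality and the feasibility of a design must be judged from noisy output. Ranking and selection (R&S) procedures control the probability that such judgments are wrong [see Hong et al. (2021) for a review]. For instance, Rinott (1978) selects the best of several normal populations in two stages, and Nelson et al. (2001) precede the second stage with a screening step. Boesel et al. (2003) allow unequal initial sample sizes, and Tsai (2013) repeats the screening while new zero-one solutions are generated. Andradóttir and Kim (2010) treat a stochastic constraint by means of a sequential feasibility check. Tsai and Yang (2017) combine these components. We take their Theorem 1, the probability of correct selection (PCS) guarantee for Algorithm $\mathcal A$, as their main theorem.

The established validity proofs for the components draw on several substantial results. The feasibility check is analyzed by embedding the data in Brownian motion, applying the boundary-crossing formula of Fabian (1974), and returning to discrete time through a lemma of Jennison et al. (1982). Screening and selection are analyzed separately, using the inequalities of Slepian (1962) and Banerjee (1961). These proofs concern a fixed set of solutions. Eckman and Henderson (2018) showed by simulation that R&S guarantees can fail when the data that guided a search are reused.

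Our aim is to prove the guarantee from first principles. One change of measure replaces the whole Brownian analysis, and one comparison lemma serves both screening and selection. The other tools are the inequalities of Jensen and Chebyshev and the standard distribution theory of a normal sample. The guarantee cannot be proved exactly as printed, because in that form it is false. We prove it with the original confidence level and error allocation under two conditions, one on solution generation and one on Rinott's constant, and we show that neither can be omitted. We have not had access to the online supplement of Tsai and Yang (2017), so our comparison is with the proofs for the components that their algorithm invokes.

Section 2 states the model. Section 3 describes the algorithm and its guarantee and credits the ideas in the proof. Section 4 presents the counterexamples, and Sect. 5 concludes. The complete proof of the main theorem is Appendix A.1. The remaining appendices concern only the role of the two conditions.

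## 2 Framework

Each solution $\mathbf S_i\in\{0,1\}^d$ has an expected objective $\mu_i$, to be maximized, and an expected constraint measure $y_i$, which should not exceed $Q$. Under the bivariate normal (BN) assumption, replications of a solution give i.i.d. normal pairs with these means and positive variances. The two coordinates may be correlated, and different solutions are simulated independently. The objective variance is denoted by $\sigma_i^2$.

Given a tolerance $\epsilon>0$, a solution is *desirable* if $y_i\le Q-\epsilon$, *unacceptable* if $y_i>Q+\epsilon$, and *acceptable* otherwise. Given $\delta>0$, the *gap condition* holds if some visited desirable solution $*$ satisfies

$$\mu_*\ge\mu_i+\delta\quad\text{for every other visited solution } i \text{ that is desirable or acceptable.}$$

A correct selection is the selection of $*$, which Tsai and Yang denote by $\mathbf S_{[k]}$.

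## 3 The algorithm and its guarantee

### 3.1 Setting and notation

There are $R$ screening iterations $r=0,\dots,R-1$. The number of visited solutions is at most $K$, a constant fixed in advance. Let $F(r)$ be the set of new solutions *accepted* (declared feasible) at iteration $r$. Put $B(r)=\sum_{z\le r}|F(z)|$ and $B=B(R-1)$. The set of survivors of iteration $r$ is $I(r)$, with $I(-1)=\emptyset$.

As in Sect. 3.1 of Tsai and Yang (2017), a solution $i\in F(r_i)$ has sample size

$$N_i(r)=\sum_{z=r_i}^{r}\lceil N_0G^z\rceil\qquad(r\ge r_i),$$

where $N_0\ge2$ and $G\ge1$. We apply this formula in every iteration, including one in which a lone survivor needs no comparison.

The replications used to check feasibility are discarded. The objective observations $X_{i1},X_{i2},\dots$ come from fresh replications, and we regard each of these sequences as drawn in full beforehand. The mean $\bar X_i(n)$ and sample variance $S_i^2(n)$ of the first $n$ terms, like $N_i(r)$, are thus defined even after solution $i$ is eliminated.

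Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $H(x,y)=xy/(x+y)$. A *variance ratio of size $n$* is a variable distributed as $\chi^2_{n-1}/(n-1)$. Rinott's constant $h(2,p,n)$ is the solution $h$ of

$$\mathrm E\,\Phi\big(h\sqrt{H(V,V')}\big)=p, \tag{1}$$

where $V,V'$ are independent variance ratios of size $n$.

### 3.2 Algorithm $\mathcal A$

**Setup.** Choose $n_0\ge2$ and positive errors satisfying $\alpha_1+\alpha_2=\alpha<1$ and $(1-\alpha_s)(1-\alpha_f)=1-\alpha_1$. Define $\beta$ and $\eta>-1/2$ by

$$(1-\beta)^K=1-\alpha_f,\qquad \tfrac12(1+2\eta)^{-(n_0-1)/2}=\beta. \tag{2}$$

For $r=0,\dots,R-1$, generate new solutions and perform the next two stages.

**Feasibility Check Stage.** For each new solution, observe constraint outputs $Y_1,Y_2,\dots$. Put $Z_n=\sum_{j\le n}(Y_j-Q)$ and $a=\eta(n_0-1)S^2/\epsilon$, where $S^2$ is the sample variance of the first $n_0$ outputs. Stop at the first $T\ge n_0$ with

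$$|Z_T|\ge a-\epsilon T/2,$$

and accept the solution if $Z_T\le0$. This is the procedure of Andradóttir and Kim (2010) in its standard form ($c=1$).

**Objective Screening Stage.** For distinct $i,\ell\in F(r)\cup I(r-1)$, put

$$W_{i\ell}(r)=\left(\frac{t_i^2S_i^2(N_i(r))}{N_i(r)}+\frac{t_\ell^2S_\ell^2(N_\ell(r))}{N_\ell(r)}\right)^{1/2}.$$

Here $t_i$ is the $(1-\alpha_s/R)^{1/(B(r)-1)}$ quantile of Student's distribution with $N_i(r)-1$ degrees of freedom. Eliminate $i$ if $\bar X_i(N_i(r))-\bar X_\ell(N_\ell(r))\le-W_{i\ell}(r)$ for some such $\ell$. The remaining solutions form $I(r)$.

**Selection Stage.** If $I(R-1)$ is empty, select nothing, and if it has one member, select that member. Otherwise, with $n_{\min}$ specified below, put

$$h=h\big(2,(1-\alpha_2)^{1/(B-1)},n_{\min}\big),\qquad N_i=\max\Big\{N_i(R-1),\ \big\lceil h^2S_i^2(N_i(R-1))/\delta^2\big\rceil\Big\}. \tag{3}$$

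Select the $i\in I(R-1)$ with the largest $\bar X_i(N_i)$.

The two conditions are as follows.

- **(C1)** New solutions are generated without using the observations $X_{ij}$. The generator may use feasibility data, independent pilot runs and external randomness.
- **(C2)** $n_{\min}$ is the minimum of $N_i(R-1)$ over all accepted solutions.

**Theorem 1** *Suppose that the BN assumption, (C1) and (C2) hold. Then the probability that the gap condition holds and Algorithm $\mathcal A$ fails to select $*$ is at most $\alpha$. In particular, $\mathrm{PCS}\ge1-\alpha$ for every fixed schedule of visited solutions that satisfies the gap condition.*

Tsai and Yang take the minimum in (C2) over $I(R-1)$ only. We call this the *printed rule*. The two rules agree whenever a member of the last nonempty $F(r)$ survives, and in particular when $R=1$. In general, the printed rule makes $h$ depend on the sample means. It still admits the following bound, proved in Appendix A.2.

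**Proposition 1** *Under the BN assumption and (C1), with the printed rule, the failure probability in Theorem 1 is at most $\alpha_1-2\log(1-\alpha_2)$.*

For example, $\alpha_1=\alpha_2=0.025$ gives a confidence level of at least $0.924$.

### 3.3 Ideas of the proof

The proof in Appendix A.1 uses three short lemmas, each built on classical ideas.

Lemma 1 compares the true constraint mean with the borderline mean $Q$. The triangular stopping boundary is exactly what bounds the likelihood ratio on a wrong decision, and at mean $Q$ the two decisions are symmetric. This is the view of Anderson's (1960) triangular test taken by Lorden (1976). The symmetry preserves $S^2$, so the estimated variance costs no extra work.

Lemma 2 reduces simultaneous comparisons to pairwise ones. It joins the two-stage argument of Stein (1945) with the conditioning argument of Kimball (1951), along the lines of Rinott (1978) and Nelson et al. (2001). We state it so that screening and selection are both special cases.

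Lemma 3 obtains both pairwise bounds from the concavity of $\Phi(\sqrt x)$. Its first part is Banerjee's (1961) inequality, and its second justifies the use of a minimum sample size as in Boesel et al. (2003). The final split into a screening error and a selection error follows Nelson et al. (2001) and Tsai (2013).

## 4 Counterexamples

Both results below concern instances that satisfy the BN assumption and in which all solutions are desirable. They are proved in Appendices A.3 and A.4.

**Proposition 2** *There is an instance satisfying (C2), with a generator that uses the objective observations, in which the gap condition always holds and $\mathrm{PCS}<1-\alpha$.*

The construction adapts the adversarial search of Eckman and Henderson (2018). The neighborhood search in the experiments of Tsai and Yang depends on the survivors, so it also falls outside (C1). We make no claim about that particular generator.

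**Proposition 3** *There is an instance with a fixed schedule of visited solutions, satisfying the gap condition, in which the printed rule gives $\mathrm{PCS}<1-\alpha$.*

Here the survival of one late solution signals that the best solution is narrowly ahead. That survival raises $h$, and the extra sampling gives the best solution another chance to lose. The instance is very large and $\alpha$ is very small. It rules out a general proof for the printed rule, but does not suggest a noticeable loss in practice.

## 5 Conclusions

Under (C1) and (C2), the guarantee for Algorithm $\mathcal A$ with normal outputs follows from a change of measure, a product inequality and the concavity of one function. Without either condition it can fail. Condition (C2) is a one-line change to the algorithm, whereas (C1) restricts the search. It would be useful to identify generators that use the objective observations and still preserve the guarantee. We have not examined Algorithms $\mathcal B$ and $\mathcal C$ of Tsai and Yang (2017).

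## Appendix

### A.1 Proof of Theorem 1

**Lemma 1** *The feasibility check rejects a given desirable solution, or accepts a given unacceptable one, with probability at most $\beta$.*

*Proof* By symmetry it suffices to consider outputs with mean $Q-\theta$, where $\theta\ge\epsilon$, and variance $\sigma^2$. The time $T$ is finite because the boundary eventually becomes negative. Relative to mean $Q$, the likelihood ratio of $n$ outputs is $\Lambda_n=\exp\{-\theta(Z_n+\theta n/2)/\sigma^2\}$. On $\{Z_T>0\}$,

$$\theta(Z_T+\theta T/2)\ge\epsilon(Z_T+\epsilon T/2)\ge\epsilon a .$$

Changing measure on each event $\{T=n\}$ and summing gives

$$\Pr\{Z_T>0\}=\mathrm E_Q[\Lambda_T;\,Z_T>0]\le \mathrm E_Q[e^{-\epsilon a/\sigma^2};\,Z_T>0]=\tfrac12\,\mathrm E_Q\,e^{-\epsilon a/\sigma^2}.$$

The last equality holds because reflecting all outputs about $Q$ preserves their law, $a$ and $T$, and reverses the sign of $Z_T$, which is almost surely nonzero. Since $\epsilon a/\sigma^2$ is distributed as $\eta\chi^2_{n_0-1}$, the right side equals $\beta$ by (2). ∎

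Put $\psi(x)=\Phi(\sqrt x)$ for $x\ge0$. This function is increasing and concave, because $\psi'(x)=e^{-x/2}/\sqrt{8\pi x}$ is positive and decreasing.

**Lemma 2** *For solutions $i=*,1,\dots,m$, fix $n_i\ge2$ and put $V_i=S_i^2(n_i)/\sigma_i^2$. Let $N_i\ge n_i$ be a nondecreasing integer function of $V_i$, and put $U_i=\bar X_i(N_i)-\mu_i$. For $i\ge1$, let $w_i\ge0$ be a function of $(V_*,V_i)$ that is nondecreasing in $V_*$. Then*

$$\Pr\{U_i-U_*<w_i,\ i=1,\dots,m\}\ \ge\ \prod_{i=1}^m \mathrm E\,\psi\!\left(\frac{w_i^2}{\sigma_*^2/N_*+\sigma_i^2/N_i}\right).$$

*Proof* Chebyshev's inequality states that $\mathrm E\prod f_i(Z)\ge\prod \mathrm Ef_i(Z)$ for nondecreasing $f_i$ with values in $[0,1]$. It follows by induction from $\mathrm E[(f(Z)-f(Z'))(g(Z)-g(Z'))]\ge0$, where $Z'$ is an independent copy of $Z$.

The variable $V_i$ is independent of $\bar X_i(n_i)$ and the later observations. Given all the $V$'s, the $U_i$ are therefore independent $N(0,\sigma_i^2/N_i)$ variables, and the $i$th event has conditional probability $\psi_i$, the value of $\psi$ displayed above.

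Given $U_*$ as well, the $m$ events are independent, with probabilities nondecreasing in $U_*$. By Chebyshev's inequality, their intersection has probability at least $\prod\psi_i$ given the $V$'s.

Given $V_*$, the $\psi_i$ are independent, with means nondecreasing in $V_*$. Chebyshev's inequality now gives $\mathrm E\prod\psi_i\ge\prod \mathrm E\psi_i$. ∎

**Lemma 3** *Let $V,V'$ be independent variance ratios of sizes $n,n'$.*

*(a) If $t,t'$ are the Student $p$ quantiles with $n-1$ and $n'-1$ degrees of freedom, and $0\le\lambda\le1$, then $\mathrm E\,\psi(\lambda t^2V+(1-\lambda)t'^2V')\ge p$.*

*(b) For fixed $h$, the quantity $\mathrm E\,\psi(h^2H(V,V'))$ is nondecreasing in $n$ and $n'$.*

*Proof* (a) We have $\mathrm E\psi(t^2V)\ge \mathrm E\Phi(t\sqrt V)=p$, and likewise for $t'$. Now use the concavity of $\psi$.

(b) The function $H(x,y)=\min_\lambda\{\lambda^2x+(1-\lambda)^2y\}$ is concave, so $\psi(h^2H)$ is concave. Write $V$ as an average of $n-1$ squared independent standard normals, and let $\tilde V$ average a fixed nonempty subset of them. By exchangeability, $\mathrm E[\tilde V\mid V]=V$. Do the same for $V'$, and apply Jensen's inequality given $(V,V')$. ∎

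*Proof of Theorem 1*

**Feasibility.** Each check uses fresh data. By Lemma 1, with probability at least $(1-\beta)^K=1-\alpha_f$, no desirable solution is rejected and no unacceptable one is accepted. Condition on all generation and feasibility data, and suppose that this event and the gap condition hold.

Then $*$ is accepted and leads every other accepted solution by at least $\delta$. By (C1), the law of the $X_{ij}$ is unchanged. The numbers $N_i(r)$ and $B(r)$ are now constants, and by (C2) so is $h$. If $B=1$, the selection is correct, so assume $B\ge2$.

**Screening.** Fix an iteration $r$, at or after the arrival of $*$, with $B(r)\ge2$. Apply Lemma 2 to all $B(r)$ solutions accepted so far, eliminated or not, with $n_i=N_i=N_i(r)$ and $w_i=W_{*i}(r)$. The argument of $\psi$ is a fixed convex combination of $t_*^2V_*$ and $t_i^2V_i$. By Lemma 3(a), each factor is at least $(1-\alpha_s/R)^{1/(B(r)-1)}$. Since $\mu_*\ge\mu_i$, solution $*$ is eliminated at iteration $r$ with probability at most $\alpha_s/R$.

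**Selection.** Apply Lemma 2 to all $B$ accepted solutions, with $n_i=N_i(R-1)$, $N_i$ as in (3), and $w_i=\delta$. Since $N_i\ge h^2\sigma_i^2V_i/\delta^2$, the argument of $\psi$ is at least $h^2H(V_*,V_i)$. Since $n_*,n_i\ge n_{\min}$, Lemma 3(b) and (1) show that each factor is at least $(1-\alpha_2)^{1/(B-1)}$. Hence, with probability at least $1-\alpha_2$, we have $\bar X_*(N_*)>\bar X_i(N_i)$ for all other accepted $i$.

A union bound shows that $*$ is selected with conditional probability at least $1-\alpha_s-\alpha_2$. The failure event of the theorem is therefore avoided with probability at least

$$(1-\alpha_f)(1-\alpha_s-\alpha_2)\ge1-\alpha_1-\alpha_2=1-\alpha.\qquad∎$$

### A.2 Proof of Proposition 1

Only the selection step changes. Condition as in A.1, and put $p=(1-\alpha_2)^{1/(B-1)}$. Since $(B-1)(1-p)\le-\log(1-\alpha_2)$, it suffices to show, for each accepted $i\ne *$, that

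$$\Pr\{*,i\in I(R-1),\ \bar X_i(N_i)\ge\bar X_*(N_*)\}\le2(1-p). \tag{4}$$

We may assume $p>1/2$. Then $h(2,p,n)$ is positive, and it is nonincreasing in $n$ by Lemma 3(b).

Put $\nu=\min\{N_*(R-1),N_i(R-1)\}$. For $2\le n\le\nu$, let $D_n$ be the value of $U_i-U_*$ when (3) is used with $n_{\min}=n$. The event in (4) forces $n_{\min}\le\nu$, and hence $\max_nD_n\ge\delta$.

Given $V_*$ and $V_i$, the sample sizes are fixed and nonincreasing in $n$. The $D_n$ are then jointly normal and centered, with $\mathrm{Cov}(D_n,D_{n'})=\mathrm{Var}\,D_n$ for $n\le n'$. They are thus partial sums of independent symmetric variables, for which Lévy's inequality states that $\Pr\{\max_nD_n\ge\delta\}\le2\Pr\{D_\nu\ge\delta\}$. Average over $V_*,V_i$. The selection step of A.1, applied to this pair, gives $\Pr\{D_\nu\ge\delta\}\le1-p$, which proves (4). ∎

### A.3 Proof of Proposition 2

Take $R=2$, $G=1$, $N_0=n$, $K=3$, $\delta=3\sqrt2$ and $\alpha_2=0.003$. Iteration 0 visits solutions 1 and 2, with means $0$ and $-\delta$ and variance $2n$. Iteration 1 visits solution 3, with mean $-\delta$, if $\bar X_1(n)<0$. Otherwise it visits solution 4, with mean $\delta$. Solutions 3 and 4 have variance $n$. The gap condition holds in both cases, and each final screening mean $\xi_i=\bar X_i(N_i(1))$ has variance 1.

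Let $n\to\infty$ and then $\alpha_1\to0$. The probability of a rejection, or of an elimination at iteration 0, tends to zero. The variance ratios tend to 1, and $h\to\sqrt2\,\Phi^{-1}(\sqrt{0.997})<\delta$, so the probability of additional sampling also tends to zero. Screening never eliminates the largest sample mean. Thus, with probability tending to 1, the visited solution with the largest $\xi_i$ is selected.

That choice is wrong on each of the events

$$\{\xi_2>\xi_1,\ \bar X_1(n)<0\},\qquad\{\xi_3>\xi_1,\ \bar X_1(n)<0\},\qquad\{\xi_1>\xi_4,\ \bar X_1(n)>0\}.$$

In each event, the first inequality says that a standard normal $D$ exceeds 3. The correlations of $D$ with $\bar X_1(n)$ are $-\frac12,-\frac12,\frac12$, respectively. Given $D>3$, the second inequality therefore has probability at least $\Phi(\sqrt3)$.

Only the first two events overlap. Adding their $D$'s, whose sum has variance 3, bounds the overlap by $\bar\Phi(2\sqrt3)$. The limiting error probability is thus at least

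$$3\bar\Phi(3)\Phi(\sqrt3)-\bar\Phi(2\sqrt3)>0.0035,$$

whereas $\alpha\to0.003$. ∎

### A.4 Proof of Proposition 3

**The instance.** Let $u$ be a large integer. All asymptotic notation refers to $u\to\infty$. Put

$$n=u^{10},\quad L=\lceil e^{6u}\rceil,\quad m=\lceil e^{u^2/6}\rceil,\quad\kappa=e^{-u},\quad\Delta=u^{-6},\quad q=me^{-u^2}.$$

Take $\delta=2u$, $N_0=n$, $G=1$, $R=L^2$, $K=m+4$ and

$$\alpha_f=\alpha_s/R=e^{-50u^2},\qquad1-\alpha_2=p^{m+3},\qquad p=\Phi\big(\sqrt2\,u(1-\kappa)\big).$$

Then

$$\alpha\le m\bar\Phi(\sqrt2u)+O(qu^{-12}). \tag{5}$$

Let $\tau_j=\Phi^{-1}((1-\alpha_s/R)^{1/j})$. Then $\tau_2^2\sim100u^2$, while $\tau_{m+2}^2\sim\tau_{m+3}^2\sim(100+\frac13)u^2$. The schedule is as follows.

| Solution | Arrival iteration | Objective mean | Objective variance |
|---|---|---|---|
| $*$ | $0$ | $u$ | $nR$ |
| $m+1$ | $0$ | $-u$ | $nR$ |
| guard | $R-L-1$ | $-\tau_2-\Delta$ | $0$ |
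| $1,\dots,m$ | $R-L$ | $-u$ | $nL$ |
| probe | $R-1$ | $-\tau_{m+3}$ | $0$ |

The zero variances are only a convenience. Ties have probability zero, so a strict inequality $\mathrm{PCS}<1-\alpha$ persists when they are replaced by small positive values.

Call $*,1,\dots,m+1$ *noisy*. For these solutions, write $\bar X_{i,r}=\bar X_i(N_i(r))$, and let $s_{i,r}\ge1$ be its standard deviation. The final screening means $\xi_i=\bar X_{i,R-1}$ are independent with variance 1.

**The constants.** Let $V$ be a variance ratio of size $N\in[n,nR]$, and put $x=u^2/\sqrt N\le u^{-3}$. The standard chi-squared tail bound gives

$$\Pr\{|V-1|>x\}\le2e^{-(N-1)x^2/8}\le2e^{-u^4/16}.$$

For $z$ of order $u$, multiplying $z$ by $1\pm x$ changes $\bar\Phi(z)$ by at least $e^{-O(u^2)}$, which is far larger. Hence the Student quantile corresponding to $\tau_j$ is $\tau_j(1+O(x))$, and

$$h(2,p,N)=\delta(1-\kappa)(1+O(x)). \tag{6}$$

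We also need a lower bound at $N=n$. The ratio $V/(V+V')$ has the $\mathrm{Beta}(\frac{n-1}2,\frac{n-1}2)$ law and is independent of $V+V'$, so $\mathrm EH(V,V')=(n-1)/(2n)$. Jensen's inequality in (1) gives $h(2,p,n)^2\ge\delta^2(1-\kappa)^2n/(n-1)$. Together with (6), this yields

$$(1-o(1))u^{-10}\le h(2,p,n)^2/\delta^2-1=O(u^{-3}). \tag{7}$$

**A typical event.** Let $\mathcal G$ be the event that all of the following hold:

- Every solution is accepted.
- For every noisy $i$ and every $r$ from its arrival on, $|S_i^2(N_i(r))/\sigma_i^2-1|\le u^2/\sqrt{N_i(r)}$ and $|\bar X_{i,r}-\mu_i|\le3us_{i,r}$.
- For every $r\ge R-L-1$, $|\bar X_{*,r}-\xi_*|\le\kappa/2$.

The last difference has variance at most $1/(L-1)$. A union bound gives $\Pr(\mathcal G^c)\le e^{-4u^2}$.

On $\mathcal G$, the half-width $w_{i,r}=t_iS_i(N_i(r))/\sqrt{N_i(r)}$ satisfies

$$w_{i,r}=\tau_{B(r)-1}\,s_{i,r}\Big(1+O\big(u^2/\sqrt{N_i(r)}\big)\Big)\ge9us_{i,r}.$$

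It is within $\kappa/2$ of $\tau_{B(r)-1}$ when $r=R-1$, and also when $i=*$ and $r\ge R-L-1$. A noisy $i$ eliminates a solution with constant output $c$ exactly when $\bar X_{i,r}-w_{i,r}\ge c$. Consequently, the following statements hold on $\mathcal G$.

(i) No noisy solution is eliminated. Two noisy sample means with standard deviations $s,s'$ differ by at most $4u(s+s')<9u\sqrt{s^2+s'^2}$. Moreover, $\bar X_{i,r}+w_{i,r}$ is positive and so exceeds both constant outputs.

(ii) Solution $*$ eliminates the guard on its arrival if $\xi_*>-\Delta+\kappa$, and never does so if $\xi_*<-\Delta-\kappa$.

(iii) If the guard reaches the last iteration, it eliminates the probe. Otherwise, the probe survives if all $\xi_i<-\kappa$, and only if all $\xi_i<\kappa$.

(iv) If the probe is eliminated, then $n_{\min}=nL$, and by (6) no additional observations are taken.

**Errors without additional sampling.** For $1\le i\le m$, put $E_i=\{\xi_i>\xi_*\}$, and let $E=\bigcup E_i$. We have $\Pr(E_i)=\bar\Phi(\sqrt2u)\le e^{-u^2}$. For $i\ne k$, we have $\Pr(E_i\cap E_k)\le\Pr\{\xi_i+\xi_k>2\xi_*\}\le e^{-4u^2/3}$. By Bonferroni's inequality,

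$$\Pr(E)\ge m\bar\Phi(\sqrt2u)-O(qu^{-12}).$$

By (i) and (iv), the selection is wrong on $E\cap\mathcal G$ unless the probe survives. Suppose that $E_i\cap\mathcal G$ occurs and the probe survives. By (iii), $\xi_*<\xi_i<\kappa$, and some noisy $k$ eliminated the guard at one of the $L$ iterations $R-L-1\le r<R-1$. There are three cases.

- *Case $k=*$.* By (ii), both $\xi_*$ and $\xi_i$ lie in $(-2\Delta,\Delta)$. This has probability $O(\Delta^2e^{-u^2})$.

- *Case $k=i$.* Put $s=s_{i,r}>1$ and $b=\tau_2+2\Delta$. For a deterministic $\tau=(1-o(1))\tau_{m+2}$,
$$\bar X_{i,r}-\xi_i\ge\tau s-b\ge\sqrt{(\tau^2-b^2)(s^2-1)},$$
since the squares of the last two expressions differ by $(\tau-bs)^2$. The left side is $N(0,s^2-1)$ and is independent of $E_i$. This case has probability at most $e^{-u^2}Le^{-(1/6-o(1))u^2}$.

- *Case $k\ne *,i$.* Here
$$\bar X_{k,r}-\mu_k\ge(1-o(1))\tau_2s_{k,r}-(\tau_2+\Delta-u)\ge(1-o(1))us_{k,r}.$$
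Solution $k$ is independent of $E_i$, so this case has probability at most $e^{-u^2}mLe^{-(1/2-o(1))u^2}$.

Summed over $i$, the three cases contribute $O(qu^{-12})$. Therefore

$$\Pr\{\text{wrong selection},\,E\}\ge m\bar\Phi(\sqrt2u)-O(qu^{-12}). \tag{8}$$

**Errors caused by additional sampling.** For $1\le i\le m$, let

$$\Gamma_i=\{-2\Delta/3<\xi_*<-\Delta/3,\ \ -u^{-5}<\xi_i<-\Delta,\ \ \xi_k<-u^{-5}\text{ for all noisy }k\ne *,i\}.$$

These events are disjoint from one another and from $E$. Each has probability at least $c_1u^{-11}e^{-u^2}$, for an absolute constant $c_1>0$.

On $\Gamma_i\cap\mathcal G$ the probe survives by (ii) and (iii), so $n_{\min}=n$. By (7), each noisy $k$ then has $N_k=(1+\rho_k)N_k(R-1)$, where

$$(1-o(1))u^{-10}\le\rho_k=O(u^{-3}).$$

Given the feasibility and screening data, $\bar X_*(N_*)-\bar X_i(N_i)$ is normal. Its mean is at most $u^{-5}+u(\rho_*+\rho_i)$, and its variance is $(1-o(1))(\rho_*+\rho_i)$. For large $u$ the mean is less than the standard deviation, so $i$ overtakes $*$ with conditional probability at least $\Phi(-1)$. Hence, for an absolute constant $c_2>0$,

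$$\Pr\{\text{wrong selection},\,E^c\}\ge c_2\,qu^{-11}. \tag{9}$$

For large $u$, the sum of (8) and (9) exceeds the bound (5) on $\alpha$. ∎
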